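# U-statistics of fair random signs can be exponentially close to normal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be independent fair random signs. We ask how close to the normal law a standardized U-statistic $\sum_{i<j}g_{ij}(X_i,X_j)$ can be when the kernels may depend on the indices. For linear statistics the smallest Kolmogorov distance is of order $1/n$. We show that for order 2 it lies between $2^{-n-1}$ and $Ce^{-cn}$. More precisely, within $L^2$-distance $\delta\le1$ of any standardized sum $\sum a_jX_j$ there is a U-statistic with error at most $C\exp\{-c\delta^4/\max a_j^2\}$. Linear statistics of finitely valued observations, with atoms bounded from below, never reach exponential accuracy. We apply the result to Wilcoxon's signed-rank test.

*Key words and phrases:* U-statistics, Berry-Esseen bound, random signs, cumulants, equal-weight quadrature, Wilcoxon's signed-rank test.

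*A.M.S. classification:* 60F05, 62E20.

## 1 Introduction and results

Consider independent random variables $X_1,\dots,X_n$, $n\ge2$, and a U-statistic of order 2 with its Hoeffding decomposition,

$$T=\sum_{1\le i<j\le n}g_{ij}(X_i,X_j)=\mathbb ET+L+U,\qquad L=\sum_{j=1}^nT_j,\quad T_j:=\mathbb E(T|X_j)-\mathbb ET .$$

We call $T$ *standardized* if $\mathbb ET=0$ and $\mathbb ET^2=1$. With $\Phi$ the standard normal distribution function, we put

$$\beta:=\sum_j\mathbb E|T_j|^3,\qquad \Delta^2:=\mathbb EU^2,\qquad D_n(T):=\sup_x|\mathbb P(T\le x)-\Phi(x)| .$$

For standardized $T$, Alberink (2000) gives the bound

$$D_n(T)\le 17.1\,(\beta+\Delta).\tag{1}$$

Chen and Shao (2007) extend bounds of this kind to general nonlinear statistics. For symmetric statistics the contribution of the remainder is refined by Bentkus, Jing and Zhou (2009) and by Jing, Liu, Wang and Zhou (2026). All these results treat $U$ as a source of error, and the right-hand side of (1) is never of smaller order than $n^{-1/2}$.

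In (1), however, every pair of observations may have its own kernel. This suggests the opposite question: can $U$ be used to *reduce* the error, and how small can $D_n(T)$ then be?

For atomless observations the question is trivial, since $L$ can be exactly normal. We take the simplest discrete sample, that of *fair signs*, $\mathbb P(X_j=1)=\mathbb P(X_j=-1)=\frac12$. The U-statistics of order 2 are then the polynomials of degree at most 2.

If all $g_{ij}$ equal one symmetric kernel, $T$ is a function of $\sum X_j$, and its atoms force $D_n(T)\ge cn^{-1/2}$. The closest earlier result that we know is due to Klartag and Sodin (2012). They show that suitably weighted sums $\sum a_jX_j$ have $D_n\le C/n$, and for linear statistics of fair signs this order is best possible. Here and below $c,C$ are positive absolute constants.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent fair signs, let $S=\sum a_jX_j$ with $\sum a_j^2=1$, and let $0<\delta\le1$. There is a standardized U-statistic $T$ of order 2 such that*

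$$\mathbb E(T-S)^2\le\delta^2\qquad\text{and}\qquad D_n(T)\le C\exp\{-c\,\delta^4/\max_ja_j^2\}.$$

*In particular, with the infimum taken over all standardized U-statistics of order 2,*

$$2^{-n-1}\le\inf_TD_n(T)\le Ce^{-cn}.\tag{2}$$

The lower bound in (2) holds for every function of $n$ signs, because its atoms have mass at least $2^{-n}$. So, up to the constant in the exponent, order 2 does as well as arbitrary statistics. The statistic of Theorem 1 has $\Delta\le\delta$. The next result shows that its quadratic part is needed.

**Theorem 2.** *(a) Every standardized U-statistic of order 2 of $n$ fair signs satisfies $D_n(T)\ge c/n-C\Delta^2$.*

*(b) Fix $\pi_0\in(0,1)$. For each $n$ let $L_n$ be a standardized sum of $n$ independent random variables, each of which takes each of its values with probability at least $\pi_0$. Then $n^{-1}\log D_n(L_n)\to0$.*

The upper bound in (2) carries over to any independent sample in which each observation has an event of probability $\frac12$. We do not treat biased signs, and we determine neither the best $c$ nor the best power of $\delta$.

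We prove Theorem 1 by making many cumulants vanish exactly, which we reduce to an equal-weight quadrature problem. Solving such problems by a topological argument follows Bondarenko, Radchenko and Viazovska (2013) and Kane (2015). From Kane we also take the device of making integer multiplicities vary continuously. Random weights are used to control high frequencies, as in Klartag and Sodin (2012). For the general connection between zeros of generating functions and normal approximation, see Michelen and Sahasrabudhe (2019).

## 2 Proof of the Theorems

A *form* is a real polynomial $V$ of degree at most 2 in independent fair signs, and its *size* is the number of signs used. We write $\ell_V(w):=\log\mathbb Ee^{wV}$. Forms that are added always use disjoint sets of signs, so their functions $\ell$ add.

Identities involving $\ell_V$ are meant near $w=0$. "Analytic on a set" means analytic in a neighbourhood of it. Our analytic functions of one variable are real, in the sense that $f(\bar w)=\overline{f(w)}$. By $Z$ we denote a standard normal variable.

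The main step is the following.

**Proposition 3.** *There are absolute constants $c_0,w_0\in(0,1]$ and $C_0,N_0\in\mathbb N$ with the following property. Let $N\ge N_0$ be an integer, and let $F$ be analytic with $|F|\le N$ on $|w|\le2$. Then there is a form $V$ of size at most $C_0N$ such that $\ell_V$ is analytic and bounded by $C_0N$ on $|w|\le w_0$, and the Taylor coefficients of $F+\ell_V$ of orders $3,\dots,K:=\lfloor c_0N\rfloor$ vanish.*

We build $V$ from blocks whose moment generating functions have a movable pair of zeros on the boundary of a thin lens with vertices $\pm1$. Such functions have no real zeros, and zeros near a vertex are expensive: at distance $y$ we spend about $y^{-3}$ signs. In a thin lens, however, only about $Ny^r$ zeros are needed within that distance, where $r>3$. The total cost is therefore linear in $N$.

### 2.1 Deduction of Theorem 1

Let $a_*:=\max|a_j|$, so that $n\ge a_*^{-2}$. Put $N:=\lfloor c_1\delta^4a_*^{-2}\rfloor$, with a small constant $c_1\le\min\{1/32,1/(C_0+1)\}$. If $N<N_0$, the choice $T=S$ proves the theorem for large $C$. Otherwise set aside $(C_0+1)N$ of the signs, and let $S_1$ be $S$ with their terms deleted. Put

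$$R:=(N/(32a_*^2))^{1/4},\qquad\text{so that}\quad 2Ra_*\le1\quad\text{and}\quad N/R^2=(32Na_*^2)^{1/2}\le1 .$$

We have $\vartheta:=\sup_{t\ge w_0/2}4\int_0^{1/4}|\cos ht|\,dh<1$. Averaging over independent uniform weights, we find $h_1,\dots,h_N\in[0,\frac14]$ with

$$\int_{w_0/2}^{e^N}\prod_{j=1}^N|\cos h_jt|\,\frac{dt}t\le CN\vartheta^N.\tag{3}$$

Let $S_2$ be the sum of $N$ of the reserved signs with these weights. For $|z|\le1$ we have $|\log\cosh z|\le|z|^2$ and $|\log\cosh z-z^2/2|\le|z|^4$. Hence

$$F(w):=\ell_{RS_1}(w)-\tfrac12R^2w^2\,\mathbb ES_1^2+\ell_{S_2}(w)$$

is bounded by $16R^4a_*^2+N/4\le N$ on $|w|\le2$. Take $V$ from Proposition 3, built on the remaining reserved signs, and set

$$T':=RS_1+S_2+V-\mathbb EV,\qquad\sigma^2:=\mathbb ET'^2,\qquad T:=T'/\sigma .$$

Cauchy's inequality gives $\mathrm{var}\,V\le CN$. So, for small $c_1$,

$$\mathbb E(T'/R-S)^2\le C(Na_*^2+N/R^2)\le C\sqrt{c_1}\,\delta^2\le\delta^2/4 .$$

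It follows that $|\sigma/R-1|\le\delta/2$, that $\mathbb E(T-S)^2\le\delta^2$, and that $\sigma^2\ge N/4$.

The function $\ell_{T'}(w)-\sigma^2w^2/2$ is bounded by $CN$ on $|w|\le w_0$ and has a zero of order at least $K+1$ at $0$. By Schwarz's lemma,

$$|\mathbb Ee^{itT'}-e^{-\sigma^2t^2/2}|\le CN(t/w_0)^{K+1}\qquad(0\le t\le w_0/2).$$

Esseen's smoothing lemma (Feller (1971), Section XVI.3) and (3) now give

$$\begin{aligned}D_n(T)&\le\frac2\pi\int_0^{e^N}|\mathbb Ee^{itT'}-e^{-\sigma^2t^2/2}|\,\frac{dt}t+\frac C{\sigma e^N}\\&\le CN\big(2^{-K}+\vartheta^N+e^{-Nw_0^2/32}+e^{-N}\big)\le Ce^{-cN}.\end{aligned}$$

This proves Theorem 1, given Proposition 3. For (2), take $a_j=n^{-1/2}$ and $\delta=1$.

### 2.2 The lens and the nodes

Put $p:=(1-w)/(1+w)$. For a function $b(u)$ and $0<y\le1$, write

$$[b]_y(w):=b(p/y)-b(1/y),\qquad\dot b(u):=ub'(u).$$

We first fix the exponent $r$. For $\lambda\ge0$ let

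$$\Psi_\lambda(u):=e^{\lambda/(4u+1)}+e^{\lambda/(2u+1)},\qquad b_\lambda:=\log\Psi_\lambda-\tfrac12\log\big((4u+1)(2u+1)\big).$$

The expansion of $\log\cosh$ shows that $b_\lambda^{(4)}(0)$ is a polynomial in $\lambda$ with leading term $-2\lambda^4$ and positive constant term. Fix $\lambda_*>0$ with $b_{\lambda_*}^{(4)}(0)<0$. If $\dot b$ is analytic on $[0,\infty]$ and $3<r<4$, put

$$I(b):=\frac1{r(r-1)(r-2)(r-3)}\int_0^\infty u^{3-r}\,\dot b^{(4)}(u)\,du .$$

As $r\uparrow4$ we have $(4-r)I(b_\lambda)\to b_\lambda^{(4)}(0)/6$. So we may fix $r\in(3,4)$ with

$$I(b_0)>0>I(b_{\lambda_*}).\tag{4}$$

For an integer $A\ge8$ put $\alpha:=\pi/(2A)$ and $\gamma:=r/A<\frac12$. For $0<\kappa\le\alpha/2$ consider the compact subset

$$\Sigma_\kappa:=\{|\arg u|\le\alpha+\kappa\}\cup\{|u|\le\kappa\}\cup\{|u|\ge1/\kappa\}$$

of the Riemann sphere. Its complement is connected and contains $[-\frac12,-\frac14]$. As $A\to\infty$ these sets shrink to $[0,\infty]$. We fix $A$ so large that $\Psi_{\lambda_*}$ has no zeros on $\Sigma_{\alpha/2}$.

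The convex lens $\Omega:=\{w:|\arg p|<\alpha\}$ is mapped conformally onto the unit disc by the odd function $x=x(w):=(1-p^A)/(1+p^A)$. On $\Omega$,

$$1-|w|^2=|1-w^2|\cos\arg p,\qquad\frac{dx}{dw}=A\,\frac{1-x^2}{1-w^2},\qquad|1-x^2|\asymp|1-w^2|^A.\tag{5}$$

Put

$$m_t(w):=\log(1-2x\cos t+x^2)=-2\sum_{k\ge1}\frac{\cos kt}k\,x^k .$$

Suppose that $f$ is analytic on $\overline\Omega\setminus\{\pm1\}$, and that $|f'(w)|\le M|1-w^2|^{a-1}$ on $\Omega$, where $a\in\{1,r\}$. Define $\mathcal Df(t):=-\pi^{-1}\mathrm{Re}\,(x\,df/dx)$ at $x=e^{it}$. By (5), $|df/dx|\le CM|1-x^2|^{a/A-1}$. So if $f=\sum f_kx^k$, dominated convergence shows that $\mathcal Df$ has the Fourier series $-\pi^{-1}\sum kf_k\cos kt$. Therefore

$$|\mathcal Df(t)|\le CM|\sin t|^{a/A-1},\qquad\int_0^\pi\mathcal Df\,dt=0,\qquad\int_0^\pi m_t\,\mathcal Df(t)\,dt=f-f(0).\tag{6}$$

Take $f_*:=(1-w^2)^r=(4p)^r(1+p)^{-2r}$. Then $\mathcal Df_*(t)=-\gamma\,\mathrm{Im}(wf_*)/(\pi\sin t)$, and $p^r=e^{-i\pi\gamma/2}\tan^\gamma(t/2)$ for $0<t<\pi$. Thus $\mathcal Df_*(t)\sim ct^{\gamma-1}$ as $t\downarrow0$. Moreover $\mathcal Df_*$ is continuous on $(0,\pi)$ and symmetric about $\pi/2$. For a small fixed $c_2>0$, the density $\rho:=2/\pi+c_2\mathcal Df_*$ therefore satisfies

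$$\rho(t)\asymp(\sin t)^{\gamma-1},\qquad\int_0^\pi\rho\,dt=2,\qquad\int_0^\pi m_t\,\rho(t)\,dt=c_2(f_*-1).\tag{7}$$

We set $c_0:=\frac1{18}\min\rho$ and $K:=\lfloor c_0N\rfloor$. Let $\mathcal P$ be the set of cosine polynomials $P$ of degree less than $2K$, without constant term, such that $|P|\le N\rho/2$. It is compact and convex. For $P\in\mathcal P$ define nodes $t_1<\dots<t_{2N}$ by

$$\int_0^{t_j}(N\rho-P)\,dt=j-\tfrac12 .$$

They depend continuously on $P$. For $j\le N$, (7) gives $t_j^\gamma\asymp j/N$ and $t_j\le\pi-c$. The same holds for $\pi-t_{2N+1-j}$ in place of $t_j$. Hence, with $y_j:=(j/N)^{1/r}$ and an absolute constant $\tau_0>1$,

$$\tan(t/2)=(\tau y_j)^A\ \text{ for some }\tau\in[1/\tau_0,\tau_0],\qquad\text{if }t\in\{t_j,\ \pi-t_{2N+1-j}\},\ j\le N.\tag{8}$$

Let $v_K$ be the de la Vallée Poussin kernel. Convolution with $v_K$ yields a trigonometric polynomial of degree less than $2K$, preserves the Fourier coefficients up to order $K$, and has norm at most 3 on $L^\infty$. Also $|v_K(t)|\le CK/(1+K^2t^2)$ on $[-\pi,\pi]$. For fixed $0<a<1$ this gives

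$$\big(|v_K|*|\sin|^{-a}\big)(t)\le C_a\min\{K,1/|\sin t|\}^a,\tag{9}$$

as one sees by splitting the integral at distance $1/K$, respectively $|\sin t|/2$, from the singularities.

The function $\chi(t):=\#\{j:t_j\le t\}-\int_0^t(N\rho-P)$ vanishes at $0$ and $\pi$, and $|\chi|\le\frac12$. Extend it to an odd periodic function and put $P_1:=(v_K*\chi)'$. This cosine polynomial has no constant term and depends continuously on $P$. By Bernstein's inequality,

$$|P_1|\le3K\le N\rho/6.\tag{10}$$

Write $f\equiv g$ if the Taylor coefficients in $w$ of orders $3,\dots,K$ agree. Since $P_1\,dt$ and $d\chi$ have the same cosine coefficients up to order $K$, (7) yields

$$\sum_{j=1}^{2N}m_{t_j}\equiv Nc_2(f_*-1)+\int_0^\pi m_t\,(P_1-P)\,dt.\tag{11}$$

### 2.3 Construction of the blocks

We start by writing a function with prescribed zeros as a mean of two exponentials. For $\tau\in[1/\tau_0,\tau_0]$ and $z_0\in[-1,1]$ put

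$$z:=\frac{\tau^A-u^A}{\tau^A+u^A},\qquad G:=\Big(z-z_0\frac{(1+z^2)^2}{(1+z_0^2)^2}\Big)\Big(\frac{1-z^2}2\Big)^4,\qquad W(u):=\frac{u^{2A}+\tau^{2A}}{(1+u^A)^2}.$$

As a polynomial in $z$, $G$ satisfies $G(z_0)=0$, $G(\pm i)=\pm i$ and $G'(\pm i)=5$. At the other points $z=e^{i\phi}$ of the unit circle, $|G|\le(1+2\cos^2\phi)\sin^4\phi<1$. Hence the polynomials $1\pm G$ and $(1+G^2)/(1+z^2)$ have no zeros in the disc $|z|\le1$, which is the image of the sector $|\arg u|\le\alpha$. Furthermore $W/(1+z^2)=\frac12(u^A+\tau^A)^2/(1+u^A)^2$.

By compactness we can fix $\kappa<\min\{\alpha/2,1/\tau_0\}$ with two properties. First, $G$ and

$$g_\pm:=\log\frac{W\,(1\pm G)^2}{1+G^2}$$

are analytic functions of $u$ on $\Sigma_\kappa$ that depend continuously on $(\tau,z_0)$. Second, the only zeros of $1+G^2$ on $\Sigma_\kappa$ are the simple zeros $\tau e^{\pm i\alpha}$. Note that

$$\tfrac12(e^{g_+}+e^{g_-})=W,\qquad\text{and}\quad e^{g_+}=e^{g_-}=W\ \text{ where }z=z_0.\tag{12}$$

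Let $\Omega_y$ be the interior of $\{w:p/y\in\Sigma_\kappa,\ |w|\le1+y/6\}$. Then

$$\Omega_y\text{ contains the disc of radius }c\,(y+|1-w^2|)\text{ around every }w\in\overline\Omega.\tag{13}$$

Indeed, the condition on the modulus follows from (5). If $|1-w^2|$ is less than a small multiple of $y$, then $|p|<\kappa y$ or $|p|>1/\kappa$ on the disc. Otherwise $\log p$, whose derivative is $-2/(1-w^2)$, varies on the disc by less than $\kappa$.

We use the following terms.

* An *$(\eta,y)$-error* is a function that is analytic and bounded by $\eta$ on $\Omega_y$.
* A *block of scale $y$* is a form $V$ of size at most $C'y^{-3}$ with $\mathbb Ee^{|V|/2}\le C'$. In each lemma $C'$ may depend on $\eta$ and the other fixed data, but not on $y$, $\lambda^\pm$ or $\tau$.
* A *regular family with profile $b$* is a family $B_y=[b]_y+b_*(w)$, $0<y\le1$, where $b_*$ does not depend on $y$, $\dot b$ is analytic on $\Sigma_\kappa$, and $B_1$ extends analytically to $\overline\Omega$.

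**Lemma 4.** *Fix $\Lambda,\eta>0$ and $\sigma_1,\dots,\sigma_J\in[\frac14,\frac12]$, and let $k_i(u):=1/(u+\sigma_i)$. For $0<y\le1$ and $\lambda^\pm\in[0,\Lambda]^J$ there is a block $V$ of scale $y$ with*

$$\ell_V=\log\frac{e^{h_+}+e^{h_-}}2-\frac12\sum_{i=1}^J\big([\log(u+\sigma_i)]_y+\log(1+w)\big),$$

*where $h_\pm=\sum_i\lambda_i^\pm[k_i]_y+\varepsilon_y(\lambda^\pm,w)$. The function $\varepsilon_y(\lambda,\cdot)$ and its first partial derivatives in $\lambda$ are $(\eta,y)$-errors.*

*Proof of Lemma 4.* First consider a single $\sigma$ and a complex $\lambda$ with $|\lambda|\le\Lambda+1$. Put

$$a:=\frac{1-\sigma y}{1+\sigma y},\qquad q^2:=\frac{4\lambda y}{1-\sigma^2y^2}.$$

For $|w|\le1+y/6$ we have $|aw|\le1-y/6$, and

$$\mathbb Ee^{aw(Z+q)^2/2}=(1-aw)^{-1/2}\exp\Big\{\frac{q^2aw}{2(1-aw)}\Big\}.\tag{14}$$

The last exponent equals $\lambda[1/(u+\sigma)]_y$, and $\log(1-aw)=[\log(u+\sigma)]_y+\log(1+w)$. Since $|q|^2\le6|\lambda|y$, the modulus of (14) is bounded from below in terms of $\Lambda$.

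Let $Y$ be the sum of $\nu$ signs divided by $\sqrt\nu$. Counting pairings gives $(1-k^2/\nu)\,\mathbb EZ^{2k}\le\mathbb EY^{2k}\le\mathbb EZ^{2k}$, and hence $|\mathbb EY^{2k}-\mathbb EZ^{2k}|\le\nu^{-1}\mathbb EZ^{2k+4}$. Expanding in powers of $Z$, we see that replacing $Z$ by $Y$ changes the left-hand side of (14) by at most

$$\nu^{-1}\,\mathbb E\,Z^4e^{(1-y/6)(|Z|+|q|)^2/2}\le C_\Lambda\,\nu^{-1}y^{-5/2}.$$

Here we used $(|Z|+|q|)^2\le(1+y/12)Z^2+(1+12/y)|q|^2$. With $\nu=\lceil\nu_0y^{-3}\rceil$ and $\nu_0$ large, the logarithm of the ratio of the two expectations is as small as we please. Both expectations are even in $q$ and thus analytic in $\lambda$. So the derivative of this logarithm in $\lambda$ is also small for $|\lambda|\le\Lambda$.

Now take independent copies $Y_1,\dots,Y_J$ of $Y$ and one more sign $\xi$, and put

$$V:=\tfrac12\sum_{i=1}^Ja_i\,(Y_i+q_i(\xi))^2,$$

where $a_i$ and $q_i(\pm1)\ge0$ belong to $\sigma_i$ and $\lambda_i^\pm$. Every function of $\xi$ is affine, so $V$ is a form. Conditioning on $\xi$ gives the formula for $\ell_V$. As $V\ge0$, the estimates at $w=\frac12$ bound $\mathbb Ee^{|V|/2}$. □

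**Lemma 5.** *Let $\lambda\in\{0,\lambda_*\}$ and $\eta>0$. The functions $B_y^\lambda:=[b_\lambda]_y-\log(1+w)$ form a regular family. There is a $y_*\in(0,1]$ such that for each $y\le y_*$ some block $V$ of scale $y$ makes $\ell_V-B_y^\lambda$ an $(\eta,y)$-error.*

*Proof of Lemma 5.* Regularity follows from the choice of $A$ and the above formula for $\log(1-aw)$. Apply Lemma 4 with accuracy $\eta'$, with $(\sigma_1,\sigma_2)=(\frac14,\frac12)$, $\lambda^+=(\lambda/4,0)$ and $\lambda^-=(0,\lambda/2)$. On $\Omega_y$ the functions $h_\pm$ differ from the two exponents in $\Psi_\lambda(p/y)$ by at most $\eta'+\lambda y$. These exponents are bounded on $\Sigma_\kappa$, and $|\Psi_\lambda|$ is bounded from below there. Also $\Psi_\lambda(1/y)\to2$ as $y\to0$. It therefore suffices to take $\eta'$ and $y_*$ small. □

The next lemma provides the blocks with movable zeros. The essential point is that $B_y$ does not depend on the position of the zeros.

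**Lemma 6.** *For every $\eta>0$ there is a regular family $B_y$ with the following property. If $0<y\le1$, $\tau\in[1/\tau_0,\tau_0]$ and $\tan(t/2)=(\tau y)^A$, there is a block $V$ of scale $y$ with*

$$\ell_V=m_t+B_y+\varepsilon .$$

*Here $\varepsilon$ is an $(\eta,y)$-error that depends continuously on $\tau$, uniformly on compact subsets of $\Omega_y$.*

*Proof of Lemma 6.* Let $\eta'>0$ be small. By Runge's theorem, $g_\pm$ is a uniform limit on $\Sigma_\kappa$ of real polynomials in $1/(u+\frac13)$. Each power of $1/(u+\frac13)$ is a limit of divided differences of $1/(u+\sigma)$ with respect to $\sigma$, up to sign. Using a partition of unity in $(\tau,z_0)$, we obtain fixed points $\sigma_1=\frac14$, $\sigma_2=\frac12$, $\sigma_3,\dots,\sigma_J\in[\frac14,\frac12]$ and continuous real coefficients $\mu_i^\pm(\tau,z_0)$ with

$$\Big|g_\pm-\mu_0^\pm-\sum_{i=1}^J\mu_i^\pm k_i\Big|\le\eta'\quad\text{on }\Sigma_\kappa .$$

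Put $\Lambda_0:=1+\max|\mu_i^\pm|$, the maximum being over all indices and parameters. Let $z_0$ be the value of $z$ at $u=1/y$. Apply Lemma 4 with accuracy $\eta'$ and $\lambda_i^\pm=\Lambda_0+\mu_i^\pm$, except that we add numbers $\theta_1,\theta_2\in[-1,1]$ to $\lambda_1^+,\lambda_2^+$. On $\Omega_y$ this gives

$$h_\pm=H+[g_\pm]_y+\varepsilon_\pm,\qquad H:=\Lambda_0\sum_i[k_i]_y,\qquad\varepsilon_+=\theta_1[k_1]_y+\theta_2[k_2]_y+\tilde\varepsilon .$$

Here $|\varepsilon_-|,|\tilde\varepsilon|\le3\eta'$ and $|\partial\tilde\varepsilon/\partial\theta_i|\le\eta'$, and $\varepsilon_-$ does not depend on $\theta$.

We choose $\theta$ so that $\varepsilon_+=\varepsilon_-$ at the point where $p/y=\zeta:=\tau e^{i\alpha}$. At this point

$$[k_i]_y=\frac{1-y\zeta}{(\zeta+\sigma_i)(1+\sigma_iy)}.$$

For $i=1,2$ these two numbers are linearly independent over $\mathbb R$, for all $(y,\tau)$ in the compact set $[0,1]\times[1/\tau_0,\tau_0]$. So the linear part of our equation has an inverse of norm at most $C$. For small $\eta'$ the contraction principle gives a unique solution in $[-1,1]^2$. It is continuous in $\tau$ and satisfies $|\theta|\le C\eta'$. Thus $|\varepsilon_\pm|\le C\eta'$ on $\Omega_y$. By symmetry $\varepsilon_+=\varepsilon_-$ also where $p/y=\bar\zeta$.

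By (12),

$$\frac{e^{h_+}+e^{h_-}}2=e^{H+\varepsilon_-}\,\frac{W(p/y)}{W(1/y)}\,(1+\omega),\qquad\omega:=\frac{(1+G)^2}{2(1+G^2)}\,(e^{\varepsilon_+-\varepsilon_-}-1).$$

The two poles cancel, so $\omega$ is analytic on $\Omega_y$. Take discs of fixed small radius around $\zeta$ and $\bar\zeta$ in the variable $u=p/y$. They correspond to subsets of $\Omega_y$, since $\mathrm{Re}\,u>0$ means $|w|<1$. Outside them $|1+G^2|\ge c$, so $|\omega|\le C\eta'$. By the maximum principle the same bound holds inside them.

For small $\eta'$, the function $\varepsilon:=\varepsilon_-+\log(1+\omega)$ is therefore an $(\eta,y)$-error. It is bounded, and pointwise continuous in $\tau$ away from the two zeros. Vitali's theorem gives the stated continuity.

Finally, $p^A=(1-x)/(1+x)$ and $\tan(t/2)=(\tau y)^A$ imply

$$\log\frac{W(p/y)}{W(1/y)}=m_t-2\log(1+x)-2[\log(1+u^A)]_y .$$

The lemma thus holds with

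$$b:=\sum_i\big(\Lambda_0k_i-\tfrac12\log(u+\sigma_i)\big)-2\log(1+u^A),\qquad b_*:=-\tfrac J2\log(1+w)-2\log(1+x).$$

Clearly $\dot b$ is analytic on $\Sigma_\kappa$. Since $(1+p^A)(1+x)=2$, we have $B_1=\sum_i(\Lambda_0[k_i]_1-\frac12\log(1-a_iw))$ with $0<a_i\le\frac35$, which is analytic on $\overline\Omega$. □

We also need to cancel polynomials of bounded degree. Below, "quadratic" stands for a real polynomial in $w$ of degree at most 2.

**Lemma 7.** *Fix $d,M,\eta>0$. For every real polynomial $Q$ of degree at most $d$, with coefficients bounded by $MN$, there is a form $V$ with*

$$\ell_V=-Q+\text{quadratic}+\varepsilon,\qquad|\varepsilon|\le\eta N+C'\ \text{ on }|w|\le2 .$$

*Here $\varepsilon$ is analytic and depends continuously on $Q$. The form $V$ is a sum of at most $C'N$ forms from a fixed finite list, each multiplied by a number in $[0,1]$. The list and $C'$ depend only on $d,M,\eta$.*

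*Proof of Lemma 7.* We first show that for each $k\ge3$ the $k$-th cumulant of a form can have either sign. Let $Y,Y_1,Y_2,\dots$ be independent standardized sums of many signs. For odd $k$, take $\pm Y^2$. For $k=2j$, a single sign has a cumulant of sign $(-1)^{j-1}$. For the opposite sign take $\sum_{i\le\nu}(\xi_i-\bar\xi)Y_i$, where $\bar\xi$ is the mean of further signs $\xi_1,\dots,\xi_\nu$. As the $Y_i$ tend to normal variables, its moments tend to those generated by

$$e^{\nu w^2/2}\,\mathbb Ee^{-\nu\bar\xi^2w^2/2}.$$

Letting $\nu\to\infty$ next, the cumulants of order above 2 tend to those generated by $-\frac12\log(1+w^2)$. The one of order $2j$ has sign $(-1)^j$.

Let $\mathcal C$ be the uniform closure on $|w|\le2$ of the functions $\mu\ell_V+\text{quadratic}$, where $\mu>0$ and $\ell_V$ is analytic on that disc. It is a convex cone, because a positive rational combination of functions $\ell_V$ is again of the form $\mu\ell_V$. Suppose that $\pm w^j\in\mathcal C$ for all $j<k$. For any form $V$, subtract from $a^{-k}\ell_V(aw)$ its terms of degree less than $k$, and let $a\downarrow0$. By the first paragraph, $\pm w^k\in\mathcal C$. Thus $\mathcal C$ contains $\pm w^k$ for every $k$.

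Approximate each $\pm w^k$, $3\le k\le d$, within $\eta/(dM)$ in this way. Up to a quadratic and an error of at most $\eta N$, this writes $-Q$ as $\sum_i\mu_i\ell_{V_i}$. The forms $V_i$ are fixed, and the weights $0\le\mu_i\le C'N$ are continuous in $Q$. Take $\lfloor\mu_i\rfloor$ copies of $V_i$, and one more copy multiplied by the fractional part $\{\mu_i\}$. The resulting function $\lfloor\mu_i\rfloor\ell_{V_i}(w)+\ell_{V_i}(\{\mu_i\}w)$ is continuous in $\mu_i$ and differs from $\mu_i\ell_{V_i}$ by a bounded amount. □

### 2.4 Summation over the blocks

For $f$ analytic in $\Omega$ put

$$\|f\|:=\sum_{k=0}^3|f^{(k)}(0)|+\sup_\Omega|1-w^2|^{4-r}|f^{(4)}(w)| .$$

Let $\mu>0$, and for $1\le j\le\mu N$ let $\varepsilon_j$ be an $(\eta,(j/(\mu N))^{1/r})$-error. By (13) and Cauchy's inequality, $|\sum\varepsilon_j^{(4)}(w)|$ is at most

$$C\eta\,\mu N\int_0^\infty\frac{y^{r-1}\,dy}{(y+|1-w^2|)^4}\le C\eta\,\mu N\,|1-w^2|^{r-4}.$$

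The derivatives at $0$ can be bounded term by term, so

$$\Big\|\sum_j\varepsilon_j\Big\|\le C\eta\,\mu N.\tag{15}$$

If $\|f\|<\infty$, then $f',f'',f'''$ extend continuously to $\pm1$, since $r-4>-1$. Let $\Pi f$ be the polynomial of degree at most 6 that vanishes at $0$ and has the same three derivatives as $f$ at both $\pm1$. Its coefficients are bounded by $C\|f\|$. Three integrations from the nearer vertex give

$$|(f-\Pi f)'(w)|\le C\|f\|\,|1-w^2|^{r-1}\quad\text{on }\Omega.\tag{16}$$

**Lemma 8.** *Let $B_y$ be a regular family with profile $b$, let $\mu>0$ and $0<y_*\le1$. Then the sum of $B_y$ over the points $y=(j/(\mu N))^{1/r}\le y_*$, $j\ge1$, equals $N\mathcal B+\varepsilon^*$, where*

$$|d\varepsilon^*/dw|\le C'N^{1/r}\quad\text{on }\Omega,$$

*and $\mathcal B$ and $C'$ do not depend on $N$. Both $\mathcal B$ and $\varepsilon^*$ are analytic on $\overline\Omega\setminus\{1\}$, and $\mathcal B-\mu I(b)\,p^r$ extends analytically to $w=1$.*

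*Proof of Lemma 8.* We have $y\,\partial B_y/\partial y=-[\dot b]_y$. So every $B_y$ is analytic on $\overline\Omega$, and the sum equals

$$\lfloor\mu Ny_*^r\rfloor B_{y_*}+\int_0^{y_*}\lfloor\mu Ny^r\rfloor\,[\dot b]_y\,\frac{dy}y .$$

Define $N\mathcal B$ by omitting the rounding. By (13), $|d[\dot b]_y/dw|\le C'/y$ on $\Omega$. Hence

$$|d\varepsilon^*/dw|\le C'+C'\int_0^1\min\{1,\mu Ny^r\}\,y^{-2}\,dy\le C'N^{1/r}.$$

Near a point of $\overline\Omega\setminus\{1\}$ we have $p/y\in\Sigma_\kappa$ for all $y\le1$, which gives analyticity there.

For $p>0$, the fourth derivative in $p$ of $\int_0^{y_*}y^{r-1}[\dot b]_y\,dy$ is

$$p^{r-4}\int_0^\infty u^{3-r}\,\dot b^{(4)}(u)\,du-\int_{y_*}^\infty y^{r-5}\,\dot b^{(4)}(p/y)\,dy .$$

The first term is the fourth derivative of $I(b)p^r$. The second is analytic for $|p|<\kappa y_*$. □

### 2.5 Proof of Proposition 3

Let $\eta>0$ be a small absolute constant, to be chosen at the end. Constants $C$ do not depend on $\eta$, whereas constants $C_\eta$ may. The form $V$ will be the sum of three parts.

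*The movable part.* Let $P\in\mathcal P$. For each $j\le N$ take the blocks of Lemma 6 of scale $y_j$ for $t=t_j$ and for $t=\pi-t_{2N+1-j}$. This is possible by (8). Multiply the second block by $-1$, and let $V_1$ be the sum of all $2N$ blocks. Since $m_{\pi-t}(-w)=m_t(w)$, (15) gives

$$\ell_{V_1}=\sum_{j=1}^{2N}m_{t_j}+\sum_{j=1}^N\big(B_{y_j}(w)+B_{y_j}(-w)\big)+\mathcal E_1,\qquad\|\mathcal E_1\|\le C\eta N .$$

*The balancing part.* Let $b$ be the profile of $B_y$. By (4) there are $\lambda\in\{0,\lambda_*\}$ and $\mu\ge0$ with

$$4^rc_2+I(b)+\mu I(b_\lambda)=0.\tag{17}$$

If $\mu=0$, put $V_2:=0$. Otherwise apply Lemma 5 with accuracy $\eta/\mu$. For each $y=(j/(\mu N))^{1/r}\le y_*$ take the block of scale $y$ and the negative of an independent copy, and let $V_2$ be the sum of all these blocks. By (15), the sum of their errors has norm at most $C\eta N$.

Now use (11), and apply Lemma 8 to both regular families. We obtain

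$$\ell_{V_1+V_2}\equiv\int_0^\pi m_t\,(P_1-P)\,dt+N\mathcal A+\mathcal E_2+\varepsilon^*,$$

with $\|\mathcal E_2\|\le C\eta N$ and $|d\varepsilon^*/dw|\le C_\eta N^{1/r}$. Here $\varepsilon^*$ does not depend on $P$. The function $\mathcal A$ is $c_2(f_*-1)$ plus the terms $\mathcal B(w)+\mathcal B(-w)$ of the two families. It is even, independent of $N$ and $P$, and analytic on $\overline\Omega\setminus\{\pm1\}$.

Near $w=1$ the terms in $p^r$ cancel, by (17). There $\mathcal A$ is an analytic function plus $p^{r+1}$ times an analytic function. So $\mathcal A^{(4)}$ is continuous on $\overline\Omega$.

*The polynomial part.* By Mergelyan's theorem, $\mathcal A^{(4)}$ is a uniform limit of real polynomials on $\overline\Omega$. Truncating also the Taylor series of $F$, we find a polynomial $Q_0$ with

$$\|F+N\mathcal A-Q_0\|\le\eta N,$$

of degree at most $C_\eta$ and with coefficients bounded by $C_\eta N$. Let $\mathcal Q$ be the set of real polynomials of degree at most 6 with coefficients bounded by $N$. For $Q\in\mathcal Q$, let $V_3$ be the form that Lemma 7 gives for $Q_0+Q$.

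With $V:=V_1+V_2+V_3$ and $N\ge N_0(\eta)$ we arrive at

$$F+\ell_V\equiv\int_0^\pi m_t\,(P_1-P)\,dt-Q+\mathcal E+\varepsilon^*,\qquad\|\mathcal E\|\le C\eta N.\tag{18}$$

The function $\mathcal E$ is analytic on $\overline\Omega\setminus\{\pm1\}$. By Lemmas 6 and 7 it depends continuously on $(P,Q)$ in the norm $\|\cdot\|$.

*The fixed point.* On $\mathcal P\times\mathcal Q$ consider the continuous map

$$(P,Q)\longmapsto\big(P_1+v_K*\mathcal D(\mathcal E-\Pi\mathcal E+\varepsilon^*),\ \Pi\mathcal E\big).$$

The coefficients of $\Pi\mathcal E$ are bounded by $C\eta N$. From (6), (7), (9) and (16),

$$|v_K*\mathcal D(\mathcal E-\Pi\mathcal E)|\le C\eta N\rho .$$

We now fix $\eta$ so that these two bounds are at most $N$ and $N\rho/6$, respectively. Again by (6), (7) and (9),

$$|v_K*\mathcal D\varepsilon^*|\le C_\eta N^{1/r}\min\{K,1/|\sin t|\}^{1-1/A}\le C_\eta N^{1/r+\gamma}\rho .$$

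Since $1/r+\gamma<1$, this is at most $N\rho/6$ for large $N$. Together with (10), these bounds show that the map sends the compact convex set $\mathcal P\times\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $P-P_1$ has the same Fourier coefficients up to order $K$ as $\mathcal D(\mathcal E-Q+\varepsilon^*)$. Hence (6) gives

$$\int_0^\pi m_t\,(P_1-P)\,dt\equiv-(\mathcal E-Q+\varepsilon^*),$$

and (18) becomes $F+\ell_V\equiv0$.

It remains to check the two bounds on $V$. As $r>3$, we have $\sum_{j\le\mu N}(j/(\mu N))^{-3/r}\le C\mu N$ for every $\mu>0$. So $V$ has size at most $C_\eta N$. Also $V$ is a sum of at most $C_\eta N$ independent forms $V'$ with $\mathbb Ee^{|V'|/2}\le C_\eta$. For a small $w_0$, each of them satisfies $|\mathbb Ee^{wV'}-1|\le\frac12$ on $|w|\le w_0$. Thus $\ell_V$ is analytic and bounded by $C_\eta N$ on that disc. Since $\eta$ is an absolute constant, this proves Proposition 3, and with it Theorem 1. □

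### 2.6 Proof of Theorem 2

(a) Let $f(x):=\int_0^1(1-t)\cos tx\,dt=(1-\cos x)/x^2$. Since $f'$ is integrable, $|\mathbb Ef(T)-\mathbb Ef(Z)|\le CD_n(T)$. Reversing all signs shows that $\mathbb Ef'(L)U=0$. Taylor's formula therefore gives $|\mathbb Ef(T)-\mathbb Ef(L)|\le C\Delta^2$.

Write $L=\sum a_jX_j$. Then $\sum a_j^2=1-\Delta^2$ and $\sum a_j^4\ge(1-\Delta^2)^2/n$. For $|x|\le1$ we have $0<\cos x\le\exp\{-x^2/2-x^4/12\}$. Hence

$$\mathbb Ef(L)=\int_0^1(1-t)\prod_j\cos a_jt\,dt\le\mathbb Ef(Z)+C\Delta^2-c/n,$$

and (a) follows.

(b) Write $L_n=\sum T_j$ with centered $T_j$. Suppose that $D_n(L_n)\le e^{-an}$ along a subsequence, for some $a>0$. We have $T_j^2\le\mathbb ET_j^2/\pi_0$, so Hoeffding's inequality gives

$$|\mathbb P(L_n\le x)-\Phi(x)|\le\min\{e^{-an},e^{-\pi_0x^2/2}\}\le e^{-an/2-\pi_0x^2/4}.$$

Integrating by parts, we find along the subsequence that

$$n^{-1}\log\mathbb Ee^{w\sqrt nL_n}\to w^2/2\qquad\text{for }0<w<(a\pi_0/2)^{1/2}.\tag{19}$$

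Let $M_j$ be the largest value of $T_j$, and let $\Lambda:=\log(2/\pi_0)$. Consider $z$ in the sector $\Lambda|\mathrm{Im}\,z|<\frac\pi2\mathrm{Re}\,z$. In $\mathbb Ee^{z(T_j-M_j)}$, the value $M_j$ contributes at least $\pi_0$. The other values with $(M_j-T_j)\,\mathrm{Re}\,z\le\Lambda$ contribute terms with nonnegative real part. The remaining values contribute at most $\pi_0/2$ in modulus. So this expectation has real part at least $\pi_0/2$ and modulus at most 1.

Consequently the functions $n^{-1}\sum_j\log\mathbb Ee^{w\sqrt n(T_j-M_j)}$ are analytic and uniformly bounded on the sector. Also $0\le n^{-1/2}\sum M_j\le\pi_0^{-1/2}$. Along a further subsequence these numbers tend to some $M$, and by Montel's theorem the functions tend to a bounded analytic limit. By (19) the limit equals $w^2/2-Mw$ on an interval, and hence on the whole sector. This contradicts its boundedness. □

## 3 Application: Wilcoxon's signed-rank test

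Let $Y_1,\dots,Y_n$ be independent observations with continuous distribution functions, which may differ. The null hypothesis is that each $Y_i$ is symmetric about $0$. Let $X_j$ be the sign of the observation with the $j$-th smallest absolute value. Under the null hypothesis $X_1,\dots,X_n$ are independent fair signs, and Wilcoxon's standardized signed-rank statistic is

$$W_n:=\Big(\frac6{n(n+1)(2n+1)}\Big)^{1/2}\sum_{j=1}^njX_j .$$

By Theorem 2(a), no choice of scores in place of the ranks $j$ brings the error of the normal approximation below $c/n$. A small quadratic correction does much better.

**Corollary 9.** *Let $0<\epsilon<\frac14$. There are statistics $W_n^*$, polynomials of degree at most 2 in $X_1,\dots,X_n$, such that under the null hypothesis $\mathbb E(W_n^*-W_n)^2\le n^{-2\epsilon}$ and*

$$D_n(W_n^*)+\sup_{0\le x\le cn^{1/2-2\epsilon}}\left|\frac{\mathbb P(W_n^*>x)}{1-\Phi(x)}-1\right|\le C\exp\{-cn^{1-4\epsilon}\}.$$

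*For a fixed critical value, the probability that the tests based on $W_n$ and $W_n^*$ disagree tends to $0$, both under the null hypothesis and under any contiguous sequence of alternatives.*

*Proof of Corollary 9.* The coefficients of $W_n$ satisfy $\max a_j^2\le3/n$. Theorem 1 with $\delta=n^{-\epsilon}$ gives $W_n^*$ and the bound for $D_n$. The bound for the relative error follows, with a smaller $c$, from $1-\Phi(x)\ge ce^{-x^2}$ for $x\ge0$. Under the null hypothesis $W_n$ is asymptotically normal and $W_n^*-W_n\to0$ in probability, so the probability of disagreement tends to $0$. Contiguity carries this over to the alternatives. □

The modified test is thus distribution-free and has the same limiting power as Wilcoxon's test against contiguous alternatives. Its normal p-values remain accurate in relative terms down to $\exp\{-cn^{1-4\epsilon}\}$. The corollary is an existence result: the coefficients come from a fixed point theorem, and we have not tried to obtain constants of practical size.
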